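\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,mathtools,dsfont}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\Uloc}{\mathrm{U}_{\mathrm{loc}}}
\newcommand{\uloc}{\mf{u}_{\mathrm{loc}}}
\newcommand{\Tcat}{T_{\mathrm{cat}}}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title[Minimal Time for Exact Entanglement Conversion]{Minimal Time for Exact Catalytic and Many-Copy Conversion of Bipartite Pure States with Fast Local Unitary Control}
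\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two finite-dimensional quantum systems, joined by a non-local Hamiltonian and steered by fast local unitary control, can be driven from any pure state to any other.
We determine how long this takes, without error, when both sides have local memories of arbitrary finite size and either a catalyst may be borrowed or many copies are converted.
For every such coupling and every pair of pure states, the infimal catalytic time equals the asymptotic time per copy.
Both are given by the largest ratio between the required change of a R\'enyi entanglement entropy of order $\alpha\in[\frac12,\infty]$ and the maximal rate at which the coupling can produce that change.
For product couplings these rates are explicit.
As an application we show that the control time with $N$-dimensional memories, and without a catalyst, is asymptotic to $\log N$ divided by the smaller of the entangling and the disentangling capacity.
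\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

When local operations are fast, the time needed to change the entanglement of a bipartite state is set by the coupling Hamiltonian $H_0$.
Malvetti~\cite{Mal24} showed that the resulting control problem is equivalent to a reduced one, in which the vector of singular values of the state rotates on a sphere.
He deduced that the control time is finite and bounded it from below.
Time-optimal solutions are known for two qubits~\cite{Dur01,MVD24} and for some other small systems, including a class of coupled qutrits~\cite{MVD24}.

For a general coupling, the main known result is asymptotic.
Bennett, Harrow, Leung and Smolin~\cite{BHLS03} proved that the rate at which $H_0$ produces Bell pairs with vanishing error equals the largest instantaneous growth rate of the entanglement entropy.
This capacity was computed for product and $XY$ couplings in~\cite{CLVV03,CLV04}.
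Other entropies give further speed limits.
Following earlier work such as~\cite{Ver19}, Kim et al.~\cite{Kim25} showed that R\'enyi entropies of order at least $\frac12$ change at a bounded rate, and that those of lower order need not.
Each speed limit gives a lower bound on the transfer time, and one would like to know whether any other obstruction exists.

We show that with a catalyst, or in the limit of many copies, there is none.
Let $S_\alpha$ be the R\'enyi entanglement entropy, and let $\Gamma_\alpha(H_0)$ be its maximal growth rate in the presence of arbitrary finite local memories.
In both settings the time needed to convert $\psi$ exactly into $\phi$ is
\begin{equation}\label{eq:Lambda}
\Lambda(\psi,\phi):=\max_{\alpha\in[\frac12,\infty]}\ \max\left\{\frac{S_\alpha(\phi)-S_\alpha(\psi)}{\Gamma_\alpha(H_0)},\ \frac{S_\alpha(\psi)-S_\alpha(\phi)}{\Gamma_\alpha(-H_0)}\right\}.
\end{equation}
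The protocols are unitary: they use no measurements or classical communication, and they discard nothing.
The formula also yields the leading term of the control time of~\cite{Mal24} for large memories, for every non-local coupling.
The rates $\Gamma_\alpha$ are suprema over the memory size, and we evaluate them only for product and $XY$ couplings.
We do not bound the size of the catalyst.

The closest results of this kind concern local operations and classical communication.
There, R\'enyi-type quantities characterize catalytic convertibility~\cite{Tur07,Kli07} and exact conversion rates~\cite{JV20}; see~\cite{Fri21} for an abstract framework.
Recently Viesti and Streltsov~\cite{VS26} expressed the catalytic and asymptotic communication cost of such conversions, for states of equal and full Schmidt rank, by a maximal difference of R\'enyi entropies.
In that setting single-copy convertibility is described by majorization.
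We have no such description for a general coupling.
Instead we start from protocols each of which is nearly optimal for one order $\alpha$, and run them in superposition with weights chosen so that their unwanted effects cancel exactly.

Several ingredients are adapted from earlier work.
Catalysis is due to Jonathan and Plenio~\cite{JP99} and was applied to Hamiltonian simulation in~\cite{VC02}.
Turgut~\cite{Tur07} built catalysts from polynomials with non-negative coefficients.
Lemma~\ref{lem:transport} is an exact Hamiltonian version of a transport protocol of Coudron and Harrow~\cite{CH19}, and our passage from many copies to one catalyzed copy modifies a construction of Duan, Feng, Li and Ying~\cite{DFLY05}.

\subsection{Outline}

Section~\ref{sec:systems} sets up the control systems and the elementary conversions.
Section~\ref{sec:speed} derives the sharp R\'enyi speed limits from the reduced system.
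Formula~\eqref{eq:Lambda} is proved in Section~\ref{sec:main}.
In Section~\ref{sec:apps} we apply it to the control time, to explicit couplings, to conversions with error, and to bosons and fermions.
Appendix~\ref{app:exact} shows that reachability in the reduced system implies exact reachability in the full system.

\section{Control Systems}\label{sec:systems}

Logarithms are natural unless a base is indicated.

\subsection{Bilinear Control System with Memory}

Fix $d_1,d_2\ge2$ and a Hamiltonian $H_0=\sum_kE_k\otimes F_k$ on $\C^{d_1}\otimes\C^{d_2}$.
Throughout the paper $H_0$ is \emph{non-local}, that is, not of the form $E\otimes\id+\id\otimes F$.
Each party also holds a memory $\C^N$, on which the coupling acts trivially.
On $\C^{d_1N}\otimes\C^{d_2N}$ we consider
\begin{equation}\label{eq:B}\tag{$\mathsf B_N$}
\dot\psi(t)=-\iu\Big(H_0\otimes\id+\sum_ju_j(t)H_j\Big)\psi(t).
\end{equation}
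As in~\cite{Mal24}, the controls $u_j$ are arbitrary locally integrable functions, and the $\iu H_j$ generate the Lie algebra $\uloc$ of the group $\Uloc=\mathrm U(d_1N)\otimes\mathrm U(d_2N)$.

Let $T_N(\psi,\phi)$ be the infimum of the times in which~\eqref{eq:B} steers $\psi$ exactly to $\phi$.
The \emph{control time} is $T^\star_N:=\sup_{\psi,\phi}T_N(\psi,\phi)$.
Any two pure states of finite Schmidt rank can be stored in the system by local isometries once $N$ is large.
By Proposition~\ref{prop:exact} below, the choice of isometries does not matter.
We set
\[
T(\psi,\phi):=\inf_NT_N(\psi,\phi),\qquad \Tcat(\psi,\phi):=\inf_\omega T(\psi\otimes\omega,\phi\otimes\omega),
\]
where the catalyst $\omega$ ranges over bipartite pure states of finite Schmidt rank.
Only one copy of the coupling is available, also when many copies of a state are converted.

\subsection{Reduced Control System}

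Put $d=\min(d_1,d_2)$ and $D=dN$.
Let $\mf H_N\subset\mf{so}(D)$ consist of the matrices
\begin{equation}\label{eq:A}
A_{ij}=\operatorname{Im}\,\langle a_i\otimes b_i|\,H_0\otimes\id\,|a_j\otimes b_j\rangle,
\end{equation}
where $(a_i)_{i=1}^D$ and $(b_i)_{i=1}^D$ are orthonormal families in $\C^{d_1N}$ and $\C^{d_2N}$.
These are the induced vector fields of~\cite[Prop.~2.5]{Mal24}.
We work with the relaxed reduced system on $\R^D$,
\begin{equation}\label{eq:R}\tag{$\mathsf R_N$}
\dot\sigma(t)=A(t)\sigma(t),\qquad A(t)\in\mf K_N:=\operatorname{conv}\mf H_N,
\end{equation}
with measurable $A(\cdot)$.
Two properties follow directly from~\eqref{eq:A}.
The sets $\mf H_N$ and $\mf K_N$ are invariant under conjugation by signed permutations.
Moreover, placing two choices of families in orthogonal subspaces of the memories gives
\begin{equation}\label{eq:sum}
\mf K_N\oplus\mf K_{N'}\subset\mf K_{N+N'}.
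\end{equation}

A \emph{spectrum} is a finite unordered list of positive numbers.
It is \emph{normalized} if their squares sum to one.
The spectrum of a state consists of its non-zero singular values, and that of a real vector consists of the absolute values of its non-zero coordinates.
We write $\oplus$ for concatenation, $\otimes$ for the list of pairwise products, and $\Phi_M$ for the normalized spectrum with $M$ equal entries.

\begin{definition}
We write $\sigma\go{t}\tau$, and speak of a \emph{conversion with memory $N$}, if some solution of~\eqref{eq:R} has spectrum $\sigma$ at time $0$ and spectrum $\tau$ at time $t$.
If no memory is specified, any $N$ is allowed.
\end{definition}

\begin{proposition}\label{prop:exact}
If $\psi$ and $\phi$ have spectra $\sigma$ and $\tau$, then $T_N(\psi,\phi)$ is the infimum of all $t$ such that $\sigma\go t\tau$ with memory $N$.
Moreover $\mf H_1\ne\{0\}$.
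\end{proposition}

The proof is given in Appendix~\ref{app:exact}.
From now on we identify states with their spectra.

\subsection{Elementary Conversions}

\begin{lemma}\label{lem:rules}
There is $\kappa>0$, depending only on $H_0$, such that the following hold.
\begin{enumerate}[(i)]
\item\label{it:rot} In~\eqref{eq:R}, any disjoint pairs of coordinates can be rotated simultaneously, with arbitrary angular velocities in $[-\kappa,\kappa]$, while the other coordinates stay fixed.
\item\label{it:concat} Conversions can be concatenated and multiplied by positive scalars. Their time and their memory can be increased at will.
\item\label{it:sum} If $\sigma\go t\tau$ and $\sigma'\go t\tau'$, then $\sigma\oplus\sigma'\go t\tau\oplus\tau'$, and the memories add. In particular $\sigma\otimes\omega\go t\tau\otimes\omega$, with the memory multiplied by the length of $\omega$.
\item\label{it:split} Suppose that $\tau$ arises from $\sigma$ by splitting each entry into at most $m$ entries with the same sum of squares. Then $\sigma$ and $\tau$ can be converted into each other in time $\frac{\pi}{2\kappa}\lceil\log_2m\rceil$, with any memory for which $D$ is at least the length of $\tau$.
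\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A\in\mf H_1$ with $A_{12}>0$.
Averaging over the sign changes of the coordinates $3,\dots,d$ removes all entries except $A_{12}$ and $A_{21}$, and changing the sign of the first coordinate negates the result.
So $\mf K_1$ contains the rotation generator of one pair with any velocity in $[-A_{12},A_{12}]$, including zero.
By~\eqref{eq:sum} and permutation invariance, $\mf K_N$ allows such rotations of any $N$ disjoint pairs.
An arbitrary family of disjoint pairs falls into $d$ groups of at most $N$ pairs.
Convexity now gives~\ref{it:rot} with $\kappa=A_{12}/d$.

Part~\ref{it:concat} follows from linearity, invariance under signed permutations, $0\in\mf K_N$ and~\eqref{eq:sum}.
Part~\ref{it:sum} follows from~\eqref{eq:sum} and $\sigma\otimes\omega=\bigoplus_i\omega_i\sigma$.
For~\ref{it:split}, merge the pieces of each entry along a binary tree.
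Each level consists of disjoint rotations by angles of at most $\pi/2$, and these can be reversed.
\end{proof}

Converting one factor at a time, we see that $\sigma\go t\tau$ implies $\sigma^{\otimes k}\go{kt}\tau^{\otimes k}$.

\section{Speed Limits}\label{sec:speed}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be a normalized spectrum.
Partition $[0,1)$ into consecutive half-open intervals of lengths $\sigma_i^2$, and let $X_\sigma$ be the step function equal to $-\log\sigma_i^2$ on the $i$-th interval.
The R\'enyi entropies are
\begin{equation}\label{eq:renyi}
S_\alpha(\sigma)=\frac1{1-\alpha}\log\sum_i\sigma_i^{2\alpha}=\frac1{1-\alpha}\log\int_0^1e^{(1-\alpha)X_\sigma(u)}\,du.
\end{equation}
The proof needs all orders $\alpha\in[-\infty,\infty]$.
The expression extends continuously to $\alpha=-\infty,1,\infty$, where it gives the maximum, the mean and the minimum of $X_\sigma$.
It is non-increasing in $\alpha$ and additive under tensor products, and
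\begin{equation}\label{eq:lip}
|S_\alpha(\sigma)-S_\alpha(\tau)|\le\|X_\sigma-X_\tau\|_\infty\qquad\text{for all }\alpha\in[-\infty,\infty].
\end{equation}

For $\alpha\in[\frac12,\infty]$ we always write $\theta=\frac1{2\alpha}-\frac12\in[-\frac12,\frac12]$.
Then $\theta S_\alpha(\sigma)=\log\|\sigma\|_{2\alpha}$.

\begin{definition}
For $\alpha\in[\frac12,\infty]$, the \emph{entangling rate of order $\alpha$} is
\begin{equation}\label{eq:Gamma}
\Gamma_\alpha(H_0):=\sup_{N,\,A\in\mf H_N,\,x}\ \sum_{i,j}A_{ij}\,x_ix_j\,\frac{\sinh\big(2\theta\log(x_j/x_i)\big)}{\theta},
\end{equation}
where $x\in\R^D$ is a unit vector with positive coordinates.
At $\theta=0$ we read $\sinh(2\theta u)/\theta$ as $2u$.
\end{definition}

Replacing $\mf H_N$ by $\mf K_N$ does not change the supremum.
To bound it, put
\[
L:=\sup_{N,\,A\in\mf H_N}\max_j\sum_i|A_{ij}|,\qquad k_\theta(u):=\frac{\sinh(2\theta u)}{\theta\cosh u},\qquad\gamma_\alpha:=\sup_{u>0}k_\theta(u)\in(0,2].
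\]
The Cauchy--Schwarz inequality in~\eqref{eq:A} gives $L\le\sum_k\|E_k\|\|F_k\|$, with operator norms.
The sum in~\eqref{eq:Gamma} can be written as
\begin{equation}\label{eq:kernel}
\sum_{i,j}A_{ij}\,\frac{x_i^2+x_j^2}2\,k_\theta\big(\log(x_j/x_i)\big).
\end{equation}
Concentrating $x$ on two coordinates for the lower bound, we obtain
\begin{equation}\label{eq:bounds}
|A_{12}|\,\gamma_\alpha\le\Gamma_\alpha(H_0)\le L\gamma_\alpha\qquad\text{for every }A\in\mf K_N.
\end{equation}
In particular $0<\Gamma_\alpha(H_0)<\infty$.
At $\theta=\pm\frac12$ the sum equals $2\sum_jx_j^2\sum_iA_{ij}$.
Sign changes make any given column of $A$ non-negative, so $\Gamma_{1/2}(H_0)=\Gamma_\infty(H_0)=2L$.

The next result identifies the $\Gamma_\alpha$ as the sharp speed limits.
The threshold at $\alpha=\frac12$ was found in~\cite{Kim25}.

\begin{proposition}\label{prop:speed}
For every $t>0$, with $\sigma$ and $\tau$ ranging over normalized spectra,
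\[
\sup\big\{S_\alpha(\tau)-S_\alpha(\sigma):\sigma\go t\tau\big\}=
\begin{cases}t\,\Gamma_\alpha(H_0)&\text{if }\frac12\le\alpha\le\infty,\\ \infty&\text{if }-\infty\le\alpha<\frac12.\end{cases}
\]
The same holds for $S_\alpha(\sigma)-S_\alpha(\tau)$, with $\Gamma_\alpha(-H_0)$ in place of $\Gamma_\alpha(H_0)$.
\end{proposition}

\begin{proof}
Negating $H_0$ negates $\mf K_N$ and so reverses all conversions.
It therefore suffices to prove the first statement.

Let $\sigma$ be a unit vector with positive coordinates, let $\frac12\le\alpha<\infty$, and put $x_i=(\sigma_i/\|\sigma\|_{2\alpha})^\alpha$.
Every positive unit vector $x$ arises in this way.
For $\alpha\ne1$ we have
\begin{equation}\label{eq:deriv}
\frac d{ds}\Big|_{s=0}S_\alpha(e^{sA}\sigma)=\frac1\theta\sum_{i,j}A_{ij}\,x_i^{1-2\theta}x_j^{1+2\theta}.
\end{equation}
For $\alpha=1$ the derivative is $-4\sum_{i,j}A_{ij}x_ix_j\log x_i$.
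Since $A$ is skew-symmetric, in both cases the derivative is the sum in~\eqref{eq:Gamma}.

\emph{Upper bound.}
For $\frac12<\alpha<\infty$ the function $S_\alpha$ is continuously differentiable on the whole unit sphere.
By sign invariance and density, its derivative along any $A\in\mf K_N$ is at most $\Gamma_\alpha(H_0)$ everywhere, and we integrate.
For $p\in\{1,\infty\}$ we have $\|A\|_{p\to p}\le L$.
Hence $\log\|\sigma(s)\|_p$ is $L$-Lipschitz along solutions, which covers $\alpha\in\{\frac12,\infty\}$.

\emph{Lower bound.}
For any $A\in\mf K_N$ and any unit vector $\sigma$ we have $\sigma^{\otimes k}\go t(e^{tA/k}\sigma)^{\otimes k}$.
The gain in entropy is $k\big(S_\alpha(e^{tA/k}\sigma)-S_\alpha(\sigma)\big)$.
As $k\to\infty$ it tends to $t$ times the derivative at $\sigma$, whenever this exists.
This settles $\frac12\le\alpha<\infty$.
For $\alpha=\infty$ take $\sigma$ positive with $\sigma_i=(1-\varepsilon)\sigma_j$ for all $i\ne j$.
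The derivative of $S_\infty=-2\log\sigma_j$ is then $2(1-\varepsilon)\sum_iA_{ij}$, whose supremum is $2L$.

Finally, $\Phi_1\go t\big(\cos\frac{\kappa t}k,\sin\frac{\kappa t}k\big)^{\otimes k}$ for large $k$.
For $0<\alpha<\frac12$ the entropy of the target grows like $k^{1-2\alpha}$.
By monotonicity it diverges for $\alpha\le0$ as well.
\end{proof}

In particular $\Gamma_1(H_0)$ is the entangling capacity of~\cite{BHLS03}, measured in nats, and $\Gamma_1(-H_0)$ is the disentangling capacity.

\begin{proposition}\label{prop:shape}
As a function of $\theta\in[-\frac12,\frac12]$, the rate $\Gamma_\alpha(H_0)$ is even, continuous, and non-decreasing in $|\theta|$.
Thus it is smallest at $\alpha=1$, and $\Gamma_\alpha(H_0)=\Gamma_\beta(H_0)$ whenever $\frac1\alpha+\frac1\beta=2$.
\end{proposition}

\begin{proof}
Evenness is visible in~\eqref{eq:Gamma}.
Let $0<\theta<\theta'\le\frac12$ correspond to $\alpha$ and $\alpha'$, and let $A\in\mf H_N$ and $t>0$.
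The matrix $e^{tA}$ has norm one on $\ell_2$.
By Proposition~\ref{prop:speed} it has norm at most $e^{t\theta'\Gamma_{\alpha'}}$ on $\ell_{2\alpha'}$.
A real matrix has the same norm on real and on complex $\ell_p$, so the Riesz--Thorin theorem bounds its norm on $\ell_{2\alpha}$ by $e^{t\theta\Gamma_{\alpha'}}$.
Differentiating at $t=0$ and using~\eqref{eq:deriv} gives $\Gamma_\alpha\le\Gamma_{\alpha'}$.

On $(-\frac12,\frac12)$ the map $\theta\mapsto k_\theta$ is continuous in the supremum norm, because $k_\theta(u)\to0$ as $|u|\to\infty$, locally uniformly in $\theta$.
By~\eqref{eq:kernel} and $L<\infty$, the rate is continuous there.
As a supremum of continuous functions it is lower semicontinuous on the closed interval.
Together with monotonicity this gives continuity at the endpoints.
\end{proof}

\section{Minimal Time}\label{sec:main}

Proposition~\ref{prop:shape} shows that the maximum in~\eqref{eq:Lambda} is attained.
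We can now state the main result.

\begin{theorem}[Minimal Time Theorem]\label{thm:main}
Let $H_0$ be non-local, and let $\psi$ and $\phi$ be bipartite pure states of finite Schmidt rank.
With local memories of arbitrary finite size,
\[
\Tcat(\psi,\phi)=\lim_{n\to\infty}\frac1n\,T(\psi^{\otimes n},\phi^{\otimes n})=\Lambda(\psi,\phi).
\]
\end{theorem}

The proof has two ingredients.
We first round spectra so that they are described by polynomials, at a cost which does not grow with the number of copies.
We then solve the conversion problem for polynomials.

\subsection{Rounding}

\begin{lemma}\label{lem:transport}
If $\sigma$ and $\tau$ are normalized and $\|X_\sigma-X_\tau\|_\infty\le r$, then $\sigma\go{C(r)}\tau$, where $C(r)=\frac\pi\kappa\lceil\log_2(e^r+2)\rceil$.
\end{lemma}

\begin{proof}
Consider the partitions of $[0,1)$ belonging to $\sigma$ and $\tau$.
If two of their intervals meet, the lengths differ by a factor of at most $e^r$.
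Hence each interval of one partition meets at most $e^r+2$ intervals of the other.
Let $\rho$ consist of the square roots of the lengths in the common refinement.
Then $\rho$ arises from both $\sigma$ and $\tau$ by splitting, and we apply Lemma~\ref{lem:rules}\ref{it:split} twice.
\end{proof}

Let $\mathcal P$ be the set of non-zero Laurent polynomials $f=\sum_mf_my^m$ with non-negative rational coefficients, and let $\mathcal P_1=\{f\in\mathcal P:f(1)=1\}$.
For $f\in\mathcal P_1$, let $X_f$ be the non-decreasing step function on $[0,1)$ that equals $m\log2$ on an interval of length $f_m$.
Define $S_\alpha(f)$ by the integral in~\eqref{eq:renyi}.
Then~\eqref{eq:lip} still applies, and
\begin{equation}\label{eq:Sf}
S_\alpha(f)=\frac{\log f(2^{1-\alpha})}{1-\alpha}\quad(\alpha\in\R\setminus\{1\}),\qquad S_1(f)=f'(1)\log2.
\end{equation}

\begin{lemma}\label{lem:round}
For every normalized spectrum $\sigma$ there is $r<\infty$ such that, for every $k\ge1$, some $f\in\mathcal P_1$ satisfies $\|X_{\sigma^{\otimes k}}-X_f\|_\infty\le r$.
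\end{lemma}

\begin{proof}
Let $G=\max X_\sigma-\min X_\sigma$.
The values of $X_{\sigma^{\otimes k}}$ are the sums of $k$ values of $X_\sigma$.
Changing one summand at a time shows that its jumps are at most $G$.
Round all values down to multiples of $\log2$, after which the jumps are at most $G+\log2$.
Then move each jump to a rational point, so close that the displacements do not overlap.
The result has the form $X_f$, and $r=G+2\log2$ suffices.
\end{proof}

Call a positive integer $M$ \emph{admissible} for $f\in\mathcal P$ if all the numbers $M2^mf_m$ are integers.
Any finite set of polynomials has a common admissible $M$.
Let $[f]_M$ be the spectrum in which $(2^mM)^{-1/2}$ occurs $M2^mf_m$ times, for each $m$.
Its squared norm is $f(1)$, and
\begin{equation}\label{eq:hom}
[f]_M\oplus[g]_M=[f+g]_M,\qquad[f]_M\otimes[g]_{M'}=[fg]_{MM'}.
\end{equation}
For $f\in\mathcal P_1$ and normalized $\sigma$ we also have
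\begin{equation}\label{eq:shift}
X_{[f]_M}=X_f+\log M,\qquad X_{\sigma\otimes\Phi_M}=X_\sigma+\log M.
\end{equation}

\subsection{Cancellation}

We use P\'olya's theorem~\cite[Sec.~2.24]{HLP52} in the following form.
If a real Laurent polynomial $P$ is positive on $(0,\infty)$, then $(1+y)^mP$ has non-negative coefficients for all large $m$.

\begin{lemma}\label{lem:cancel}
Let $a,b,g_1,h_1,\dots,g_q,h_q\in\mathcal P_1$ and put
\[
\Delta_j(\alpha)=S_\alpha(h_j)-S_\alpha(g_j)-\big(S_\alpha(b)-S_\alpha(a)\big).
\]
Suppose that $\min_j\Delta_j(\alpha)<0<\max_j\Delta_j(\alpha)$ for every $\alpha\in[-\infty,\infty]$.
Then there are $w\in\mathcal P_1$ and $c_j\in\mathcal P\cup\{0\}$ such that
\[
wa=\sum_jc_jg_j\qquad\text{and}\qquad wb=\sum_jc_jh_j.
\]
\end{lemma}

\begin{proof}
The function $P_j=(h_ja-g_jb)/(y-1)$ is a Laurent polynomial with rational coefficients, since the numerator vanishes at $y=1$.
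By~\eqref{eq:Sf}, the number $P_j(2^{1-\alpha})$ has the same sign as $\Delta_j(\alpha)$ for every real $\alpha$, including $\alpha=1$.
If $P_j=0$, then $\Delta_j=0$; we set $c_j=0$ and discard this index.
Otherwise let $m_j\le n_j$ be the lowest and highest exponents of $P_j$.
The function
\[
\tilde P_j(y)=y^{-m_j}(1+y)^{m_j-n_j}P_j(y)
\]
is continuous on $[0,\infty]$ and non-zero at both endpoints.
If $\Delta_j$ is non-zero at $\alpha=\pm\infty$, continuity shows that $\tilde P_j$ has the same sign at the corresponding endpoint.
So at every point of $[0,\infty]$ some $\tilde P_j$ is positive and some $\tilde P_j$ is negative.

It follows that $\sum_j\max(\tilde P_j,0)\,\tilde P_j$ has a positive minimum on $[0,\infty]$.
Approximate each $\max(\tilde P_j,0)$ uniformly by a Bernstein polynomial in $z=y/(1+y)\in[0,1]$, and perturb its coefficients in the basis $z^i(1-z)^{n-i}$ to positive rationals.
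The approximants $\tilde u_j$ lie in $(1+y)^{-n}\mathcal P$.
If they are close enough, then $\sum_j\tilde u_j\tilde P_j>0$.
Multiplying by a power of $1+y$ gives $u_j\in\mathcal P$, and in the same way we find $v_j\in\mathcal P$, such that
\[
P_+:=\sum_ju_jP_j>0\qquad\text{and}\qquad P_-:=-\sum_jv_jP_j>0\qquad\text{on }(0,\infty).
\]

By P\'olya's theorem, $e_j:=(1+y)^m(P_-u_j+P_+v_j)$ lies in $\mathcal P$ for large $m$.
We have $\sum_je_jP_j=(1+y)^m(P_-P_+-P_+P_-)=0$, which means that
\[
a\sum_je_jh_j=b\sum_je_jg_j.
\]
Hence $w=\sum_je_jg_j$ and $c_j=ae_j$ satisfy both identities.
Finally divide $w$ and all $c_j$ by the positive rational number $w(1)$.
\end{proof}

\subsection{Proof of the Minimal Time Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ and $\tau$ be the spectra of $\psi$ and $\phi$, and write $\Lambda=\Lambda(\psi,\phi)\ge0$.
Proposition~\ref{prop:speed} and the additivity of $S_\alpha$ give $\Tcat(\psi,\phi)\ge\Lambda$ and $T(\psi^{\otimes n},\phi^{\otimes n})\ge n\Lambda$.
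For the upper bounds fix $t>\Lambda$.

\emph{Step 1: finitely many protocols.}
Let $\alpha\in[-\infty,\infty]$.
By Proposition~\ref{prop:speed}, for some conversion of duration $t$ the increment of $S_\alpha$ is strictly greater than $S_\alpha(\tau)-S_\alpha(\sigma)$, and for another it is strictly smaller.
Both inequalities persist for nearby orders.
By compactness there are finitely many conversions $\xi_j\go t\eta_j$ of normalized spectra, and a number $\mu>0$, such that
\[
\delta_j(\alpha):=S_\alpha(\eta_j)-S_\alpha(\xi_j)-\big(S_\alpha(\tau)-S_\alpha(\sigma)\big)
\]
satisfies $\max_j\delta_j\ge\mu$ and $\min_j\delta_j\le-\mu$ on all of $[-\infty,\infty]$.

\emph{Step 2: a catalyst for $k$ copies.}
Choose $r$ so that Lemma~\ref{lem:round} holds for each of $\sigma,\tau,\xi_j,\eta_j$, and put $C=C(r)$.
Let $k>4r/\mu$, and let $a,b,g_j,h_j\in\mathcal P_1$ be the roundings of the $k$-th tensor powers of these spectra.
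By~\eqref{eq:lip} we have $|\Delta_j-k\delta_j|\le4r$.
So Lemma~\ref{lem:cancel} applies and gives $w$ and $c_j$.
We omit the indices with $c_j=0$ and choose $M$ admissible for all polynomials involved.

Lemma~\ref{lem:transport} and~\eqref{eq:shift} give
\[
[g_j]_M\go C\xi_j^{\otimes k}\otimes\Phi_M\go{kt}\eta_j^{\otimes k}\otimes\Phi_M\go C[h_j]_M.
\]
By Lemma~\ref{lem:rules}\ref{it:sum} these conversions can be run side by side.
Using~\eqref{eq:hom}, we obtain
\[
[a]_M\otimes[w]_M=\bigoplus_j[c_j]_M\otimes[g_j]_M\ \go{kt+2C}\ \bigoplus_j[c_j]_M\otimes[h_j]_M=[b]_M\otimes[w]_M.
\]
Also $\sigma^{\otimes k}\otimes\Phi_M\go C[a]_M$ and $[b]_M\go C\tau^{\otimes k}\otimes\Phi_M$.
With $\omega_k=\Phi_M\otimes[w]_M$ we conclude that
\begin{equation}\label{eq:block}
\sigma^{\otimes k}\otimes\omega_k\go{kt+4C}\tau^{\otimes k}\otimes\omega_k,
\end{equation}
where $C$ does not depend on $k$.

\emph{Step 3: many copies.}
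Starting from $\sigma^{\otimes n}$, create $\omega_k$ by Lemma~\ref{lem:rules}\ref{it:split}.
Apply~\eqref{eq:block} to $\lfloor n/k\rfloor$ blocks in turn, and then remove $\omega_k$.
Convert the fewer than $k$ remaining copies by merging and splitting.
For fixed $k$ the total time is at most $\frac nk(kt+4C)+O(1)$.
Letting $n\to\infty$, then $k\to\infty$, and then $t\downarrow\Lambda$ proves the formula for the limit.

\emph{Step 4: one copy.}
Again let $t>\Lambda$.
By Step~3 there is $n$ with $\sigma^{\otimes n}\go{nt}\tau^{\otimes n}$.
Let $\chi_m$ be the spectrum of this solution at time $mt$, so that $\chi_m\go t\chi_{m+1}$.
Put
\[
\zeta_m=\chi_m\otimes\sigma^{\otimes m}\otimes\tau^{\otimes(n-m)},\qquad
\omega=\frac1{\sqrt n}\bigoplus_{m=0}^{n-1}\chi_m\otimes\sigma^{\otimes m}\otimes\tau^{\otimes(n-1-m)}.
\]
Both $\zeta_0$ and $\zeta_n$ equal $\sigma^{\otimes n}\otimes\tau^{\otimes n}$.
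Advancing all the $\chi_m$ simultaneously therefore gives
\[
\sigma\otimes\omega\ \go t\ \frac1{\sqrt n}\bigoplus_{m=1}^n\zeta_m=\frac1{\sqrt n}\bigoplus_{m=0}^{n-1}\zeta_m=\tau\otimes\omega.
\]
Hence $\Tcat(\psi,\phi)\le t$.
\end{proof}

\begin{remark}
No interval of orders can be omitted from~\eqref{eq:Lambda}.
For $1\le j\le m-2$ consider
\[
a=2^{-m}(1+y)^m,\qquad b=a+2^{-m-1}(y-1)y^j,
\]
which lie in $\mathcal P_1$.
Write $y=2^{1-\alpha}$ and $z=y/(1+y)$.
By~\eqref{eq:Sf}, the difference $S_\alpha([b]_M)-S_\alpha([a]_M)$ lies within absolute constant factors of
\[
\frac{y-1}{(y+1)\log y}\;z^j(1-z)^{m-1-j}.
\]
The first factor is positive and bounded.
As $m\to\infty$ with $j/m\to z_0\in(0,1)$, the second concentrates exponentially at $z_0$.
The rates $\Gamma_\alpha$ lie between two positive constants, so the maximizers in~\eqref{eq:Lambda} can be confined to any open subinterval of $(\frac12,\infty)$.
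\end{remark}

\section{Applications}\label{sec:apps}

All R\'enyi entropies of $\Phi_2$ equal $\log2$.
Proposition~\ref{prop:shape} therefore gives
\begin{equation}\label{eq:flat}
\Lambda(\Phi_1,\Phi_2)=\frac{\log2}{\Gamma_1(H_0)},\qquad\Lambda(\Phi_2,\Phi_1)=\frac{\log2}{\Gamma_1(-H_0)}.
\end{equation}
So the capacity of~\cite{BHLS03} can be approached with no error at all.

\subsection{Control Time}

The lower bound on the control time in~\cite[Sec.~3.2]{Mal24} stays bounded as the memories grow.
We now find the true leading term.
Here neither a catalyst nor additional workspace is supplied.

\begin{theorem}\label{thm:control}
For every fixed non-local $H_0$, the control time of~\eqref{eq:B} satisfies
\[
\lim_{N\to\infty}\frac{T^\star_N}{\log N}=\frac1{\min\{\Gamma_1(H_0),\Gamma_1(-H_0)\}}.
\]
\end{theorem}

\begin{proof}
Denote the minimum by $\Gamma$.
Proposition~\ref{prop:speed}, applied to the two conversions between $\Phi_1$ and $\Phi_D$, gives $T_N^\star\ge(\log D)/\Gamma$.

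For the upper bound fix $t>(\log2)/\Gamma$.
By Theorem~\ref{thm:main} and~\eqref{eq:flat} there is $\omega$ such that $\omega$ and $\Phi_2\otimes\omega$ can be converted into each other in time $t$; take the tensor product of the catalysts for the two directions.
Creating $\omega$, using it repeatedly and removing it, we find constants $C_0$ and $N_0$ such that, for all integers $a,b\ge0$,
\begin{equation}\label{eq:ladder}
\Phi_{2^a}\go{t|a-b|+C_0}\Phi_{2^b}\qquad\text{with memory }N_02^{\max(a,b)}.
\end{equation}

Let $N$ be large, and put $\ell=\lceil\log_2D\rceil$ and $n=\lceil D/\ell^5\rceil$.
We claim that every normalized spectrum of length at most $D$ can be converted, in both directions, with memory $N$ and in time $O(\log\ell)$, into one of the form
\begin{equation}\label{eq:normal}
\bigoplus_{i=1}^mu_i\Phi_{2^{a_i}},\qquad m=O(\ell^2),\quad2^{a_i}\le n.
\end{equation}
First merge the entries in groups of at most $\ell^5$, leaving at most $n$ entries.
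Expand the square of each entry in binary, as a sum of distinct powers $2^{-k}$ with $0\le k\le4\ell$ and a remainder below $D^{-4}$.
Split the entry accordingly.
This gives at most $(4\ell+2)n\le D$ entries, and both steps take time $O(\log\ell)$.

The largest entry is now at least $D^{-1/2}$, while the entries coming from remainders are below $D^{-2}$.
Rotate the latter, one at a time, into the largest entry.
This takes time at most $nD^{-3/2}/\kappa\le1/\kappa$.
The largest entry forms one block of~\eqref{eq:normal}.
The other entries take at most $4\ell+1$ values, each with multiplicity at most $n$, and writing the multiplicities in binary gives the remaining blocks.
All steps consist of pair rotations and can be reversed.
This proves the claim.

Bring the initial and the target spectrum into the forms $\bigoplus_iu_i\Phi_{2^{a_i}}$ and $\bigoplus_jv_j\Phi_{2^{b_j}}$.
Since $\sum_iu_i^2=\sum_jv_j^2=1$, we can convert
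\[
\bigoplus_iu_i\Phi_{2^{a_i}}\longrightarrow\bigoplus_{i,j}u_iv_j\Phi_{2^{a_i}}\longrightarrow\bigoplus_{i,j}u_iv_j\Phi_{2^{b_j}}\longrightarrow\bigoplus_jv_j\Phi_{2^{b_j}}.
\]
The outer steps split and merge entries in time $O(\log\ell)$.
The middle step is a direct sum of conversions~\eqref{eq:ladder} and takes time at most $t\ell+C_0$.
All three need memory $O(\ell^4n)=O(N/\ell)$, which is available for large $N$.
The constants do not depend on the two states, so $T^\star_N\le t\ell+O(\log\ell)$.
Now let $N\to\infty$ and then $t\downarrow(\log2)/\Gamma$.
\end{proof}

\subsection{Explicit Couplings}

For the following couplings the two bounds in~\eqref{eq:bounds} meet.
At $\alpha=1$ this is the argument and the result of~\cite{CLVV03,CLV04}, with $\gamma_1\approx1.3255$.

\begin{corollary}\label{cor:explicit}
Consider either of the following non-local couplings.
\begin{enumerate}[(i)]
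\item $H_0=E\otimes F$, with $J:=\frac14\big(\lambda_{\max}(E)-\lambda_{\min}(E)\big)\big(\lambda_{\max}(F)-\lambda_{\min}(F)\big)$.
\item $H_0=\mu_xP_x\otimes P_x+\mu_yP_y\otimes P_y$, with Pauli matrices $P_x,P_y$, with $\mu_x,\mu_y\ge0$ and $J:=\mu_x+\mu_y$.
\end{enumerate}
Then $\Gamma_\alpha(\pm H_0)=J\gamma_\alpha$, and for all pure states of finite Schmidt rank
\[
\Tcat(\psi,\phi)=\frac1J\max_{\alpha\in[\frac12,\infty]}\frac{|S_\alpha(\phi)-S_\alpha(\psi)|}{\gamma_\alpha}.
\]
\end{corollary}

\begin{proof}
Local terms do not contribute to~\eqref{eq:A}.
In the first case we may therefore center the spectra of $E$ and $F$, which gives $L\le J$.
Let $e_\pm$ and $f_\pm$ be unit eigenvectors for the extreme eigenvalues.
The choice $a_{1,2}=(e_+\pm e_-)/\sqrt2$, $b_1=(f_++f_-)/\sqrt2$ and $b_2=\iu(f_+-f_-)/\sqrt2$ gives $A_{12}=J$.
In the second case $L\le J$ is immediate, and $a_1\otimes b_1=|01\rangle$, $a_2\otimes b_2=\iu|10\rangle$ gives $A_{12}=J$.
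Now apply~\eqref{eq:bounds} to $\pm H_0$.
\end{proof}

Take for example $H_0=P_x\otimes P_x$.
Without memory, a Bell pair is prepared from a product state in time $\pi/4\approx0.785$~\cite{MVD24}.
With a catalyst the infimal time is $(\log2)/\gamma_1\approx0.523$.
For the target $(\cos s,\sin s)$ with small $s>0$, the order $\frac12$ and a direct rotation give
\[
\log(\cos s+\sin s)\le\Tcat\le s.
\]
Thus $\Tcat\sim s$ as $s\to0$, whereas the bound from the entanglement entropy alone is of order $s^2\log(1/s)$.

\subsection{Conversions with Error}

If any fixed error is tolerated, only the order $\alpha=1$ remains.
For the generation of Bell pairs with vanishing error this is the result of~\cite{BHLS03}.

\begin{corollary}
Let $H_0,\psi,\phi$ be as in Theorem~\ref{thm:main}, and fix $0<f<1$.
The infimal time needed to steer $\psi^{\otimes n}$ to a state whose overlap with $\phi^{\otimes n}$ has modulus at least $f$ is $n\Lambda_1+o(n)$, where $\Lambda_1$ is the term $\alpha=1$ of~\eqref{eq:Lambda}.
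In time $nt$ with $t<\Lambda_1$, the best overlap decays exponentially in $n$.
\end{corollary}

\begin{proof}
Let $\sigma$ and $\tau$ be the spectra.
Delete the entries $s$ of $\sigma^{\otimes n}$ with $|\log s^2+nS_1(\sigma)|>n^{2/3}$, and renormalize.
By Chebyshev's inequality the state changes by $o(1)$.
By Lemma~\ref{lem:transport} the result can be converted to and from $\Phi_{2^a}$, where $a=\lfloor nS_1(\sigma)/\log2\rfloor$, in time $O(n^{2/3})$.
The same applies to $\tau^{\otimes n}$.
Theorem~\ref{thm:main} and~\eqref{eq:flat} connect the two flat spectra in time $n\Lambda_1+o(n)$.
The evolution is unitary, so the error remains $o(1)$.

Conversely, let $\sigma^{\otimes n}\go{nt}\chi$ and $\frac1\alpha+\frac1\beta=2$.
By von Neumann's trace inequality and H\"older's inequality, the overlap is at most
\[
\|\chi\|_{2\alpha}\|\tau^{\otimes n}\|_{2\beta}=\exp\big(\theta\,[S_\alpha(\chi)-nS_\beta(\tau)]\big).
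\]
Suppose that $t\Gamma_1(H_0)<S_1(\tau)-S_1(\sigma)$.
By Propositions~\ref{prop:speed} and~\ref{prop:shape}, for a small fixed $\theta>0$ the bracket is at most $-cn$ with $c>0$.
If instead $t\Gamma_1(-H_0)<S_1(\sigma)-S_1(\tau)$, then for a small fixed $\theta<0$ it is at least $cn$.
\end{proof}

\subsection{Bosonic and Fermionic Systems}

The catalytic formula also holds for two identical particles, whose memories are further internal degrees of freedom.

\begin{corollary}
Let $H_0$ be a non-local Hamiltonian on all of $\C^d\otimes\C^d$ that commutes with the swap.
Let $\psi$ and $\phi$ be both symmetric or both antisymmetric.
Allow exactly the controls $K(t)\otimes\id+\id\otimes K(t)$, with arbitrary locally integrable Hermitian $K(t)$, and only symmetric catalysts.
Then the infimal catalytic time is still $\Lambda(\psi,\phi)$.
\end{corollary}

\begin{proof}
These controls are local, so the lower bound persists.
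Let $t>\Lambda(\psi,\phi)$.
Theorem~\ref{thm:main} gives a catalyst $\omega=\sum_i\omega_i|ii\rangle$, on a sufficiently large space, and controls $E(s)\otimes\id+\id\otimes F(s)$ whose solution $\chi(s)$ leads from $\psi\otimes\omega$ to $\phi\otimes\omega$ in time at most $t$.
Give each particle one more qubit and set $K=E\otimes|0\rangle\langle0|+F\otimes|1\rangle\langle1|$.
With $\Pi$ the swap, the state
\[
\tfrac1{\sqrt2}\big(\chi(s)\otimes|01\rangle\pm\Pi\chi(s)\otimes|10\rangle\big)
\]
solves the equation with control $K$, where the sign is $+$ for bosons and $-$ for fermions.
It converts $\psi$ into $\phi$ with the symmetric catalyst $\omega\otimes(|01\rangle+|10\rangle)/\sqrt2$.
\end{proof}

\appendix

\section{Exact Reachability}\label{app:exact}

We use two facts from~\cite[Thm.~2.10 and Rmk.~2.9]{Mal24}.
First, the ordered singular values of every solution of~\eqref{eq:B} solve~\eqref{eq:R}.
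Second, every normalized solution of~\eqref{eq:R} on $[0,t]$ is, up to signs and order, a uniform limit of singular values of solutions of~\eqref{eq:B} on $[0,t]$.
A standard accessibility argument removes the approximation.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The first fact shows that $T_N(\psi,\phi)$ is at least the stated infimum.

For the converse, let $\mathcal R_t$ be the set of propagators of~\eqref{eq:B} at times at most $t$, and put $\mathcal Q_t=\bigcap_{s>t}\overline{\mathcal R_s}$.
Then $\mathcal Q_s\mathcal Q_t\subset\mathcal Q_{s+t}$.
Short strong pulses show that $\Uloc\subset\mathcal Q_0$.
If $\sigma\go t\tau$ with memory $N$, then the second fact and compactness give $g\in\mathcal Q_t$ with $g\psi=\phi$.
It suffices to prove that $\mathcal Q_t\subset\mathcal R_{t+3\varepsilon}$ for every $\varepsilon>0$.

Let $\mf g=\mf u(d_1d_2N^2)$.
The group $\Uloc$ acts irreducibly and non-trivially on $\mf g/\uloc\cong\mf{su}(d_1N)\otimes\mf{su}(d_2N)$, and the class of the drift is non-zero.
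Its orbit therefore spans the quotient and has Haar average zero.
It follows that zero is an interior point of the convex hull of the orbit.
By the Trotter formula, $\mathcal Q_\varepsilon$ is a neighborhood of the identity, and hence of $\Uloc$.

Irreducibility also shows that the drift and the controls generate $\mf g$.
By Krener's theorem~\cite{Kre74}, this implies that $\mathcal R_\delta$ has non-empty interior for every $\delta>0$.
Every element of $\mathcal R_\delta$ lies within distance $\delta\|H_0\|$ of $\Uloc$.
So we can choose $\delta\le\varepsilon$ with $\mathcal R_\delta^{-1}\subset\mathcal Q_\varepsilon$, and a non-empty open set $O\subset\mathcal R_\delta$.
For $g\in\mathcal Q_t$, the open set $O^{-1}g$ lies in $\mathcal Q_{t+\varepsilon}\subset\overline{\mathcal R_{t+2\varepsilon}}$, so it meets $\mathcal R_{t+2\varepsilon}$.
Hence $g\in O\,\mathcal R_{t+2\varepsilon}\subset\mathcal R_{t+3\varepsilon}$.

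In particular, for $N=1$ all unitaries near the identity are propagators, and some of them change the singular values of a product state.
By the first fact, $\mf H_1\ne\{0\}$.
\end{proof}

\end{document}
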